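\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The number of points in a mean of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of persistence diagrams is often summarized by its mean or its median. For $N$ diagrams with $K$ points each, the median has fewer than $2K$ points, while the mean may have as many as $NK$. In this paper we determine the order of the number of points for random populations. The mean of the one-dimensional Rips diagrams of $N$ independent noisy point clouds has of order $N^{3/4}$ points. The mean of the underlying distribution has infinitely many, and its $j$th longest lifetime is of order $j^{-5/3}$. We find the corresponding exponents for the $p$-Wasserstein mean, and show that the change from finitely to infinitely many points occurs at $p=3/2$. We also show that these points prevent the sample mean from converging at the rate $N^{-1/2}$.
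\end{abstract}

\section{Introduction}

Topological data analysis describes a data set through the homology of a family of spaces built from it. The usual output is a persistence diagram, which has one point for each homology class, recording when that class is born and when it dies. Points far from the diagonal are commonly read as features of the data, and points close to it as the effect of sampling and measurement. Repeating an experiment gives a population of diagrams, and we would like a single diagram that represents it.

Two candidates are the mean, which minimizes the sum of squared $2$-Wasserstein distances to the population \cite{MMH,TMMH}, and the median, which minimizes the sum of $1$-Wasserstein distances \cite{Turner}. Turner \cite[Section 4.2]{Turner} found that they treat points near the diagonal very differently. If $N$ is odd and the $N$ diagrams have $K$ points on average, then every median has fewer than $2K$ points. A mean can have $NK$. She illustrated the difference with populations of five Rips diagrams, each computed from $25$ noisy points on a circle.

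The purpose of this paper is to find out what happens when such an experiment is continued. How many points does the mean of $N$ random diagrams actually have? The median and the mean are the cases $p=1$ and $p=2$ of the $p$-mean, which minimizes the sum of $p$th powers of $p$-Wasserstein distances. So we also ask where, between the two, the sparsity of the median is lost.

In section 2 we study how a diagram is matched to a point near the diagonal. Such a point is only ever matched to points inside a thin parabola. We then derive two inequalities, which express that a $p$-mean cannot be improved by deleting or by inserting a point.

In section 3 we consider a random diagram with a bounded number of points, whose expected density at distance $h$ from the diagonal is of order $h^\alpha$. We show that the $p$-means of its distribution have finitely many points when $p<3/2$ and infinitely many when $p>3/2$. Both occur at $p=3/2$. Above this threshold the $j$th longest lifetime is of order $j^{-1/\kappa}$. Here and throughout,
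\begin{equation}\label{eq:exponents}
\kappa=\frac{2p-1+\alpha}{2p+1+2\alpha},\qquad
\theta=\frac{2p-1+\alpha}{2(p-1)(2+\alpha)}.
\end{equation}

In section 4 we turn to samples of $N$ diagrams. Their $p$-means have of order $N$ points when $1<p\le 3/2$, and of order $N^\theta$ points when $p>3/2$. For $p=2$ we also show that the sample mean fluctuates by at least a constant times $N^{-(1+\theta)/4}$, which is of larger order than $N^{-1/2}$. None of these results assumes that the mean is unique.

In the appendix we verify our hypotheses for the two standard filtrations of a random point cloud. For the ordinary mean the outcome is as follows. The first row covers Turner's experiment at every positive noise level.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
 & $\alpha$ & $j$th longest lifetime & points in the sample mean & fluctuation at least\\ \hline
Rips, $H_1$ & $0$ & $j^{-5/3}$ & $N^{3/4}$ & $N^{-7/16}$\\
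planar \v{C}ech, $H_1$ & $-1/2$ & $j^{-8/5}$ & $N^{5/6}$ & $N^{-11/24}$
\end{tabular}
\end{center}

\subsection{Related work}

Existence and consistency of means of persistence diagrams are studied in \cite{MMH,TMMH,DL,Che}. Sisouk, Tanguy, Delon and Tierny \cite{STDT} compute $p$-means with $1<p<2$ as a robust alternative to the mean. On the number of points, the closest earlier results are the worst-case bounds of \cite{Turner} quoted above, and a similar linear bound for barycenters of discrete measures \cite{ABM}. We know of no earlier result on the number of points for random populations. Our hypotheses concern the density of the expected diagram, whose existence was studied by Chazal and Divol \cite{CD}.

Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} prove the rate $N^{-1/2}$ for means in Alexandrov spaces when geodesics can be extended. Cao and Monod \cite{CM} obtain this rate for finitely supported distributions of diagrams whose points form separated clusters away from the diagonal. Theorem \ref{thm:rate} shows that it does not extend to diagrams of noisy point clouds. Slow rates are also known on spheres, for distributions chosen to make a Hessian vanish \cite{EH}. The cause here is different and needs no such choice.

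Two of our tools have precedents elsewhere. Testing an optimal configuration by adding or removing a point is standard in quantization theory (see \cite{GLP}). The perturbation argument in section \ref{sec:rate} is in the spirit of Wegner's estimate for random operators \cite{Wegner}.

\section{Geometry of matchings near the diagonal}

\subsection{Persistence diagrams and their metrics}

We only consider classes with finite lifetimes, since the others are averaged separately \cite{Turner}. We record a class born at $u-h$ and dying at $u+h$ as the point $(u,h)$ of the half plane $\HH=\R\times(0,\infty)$, and call $h$ its \emph{height}. The diagonal $\Delta$ becomes the horizontal axis. A \emph{persistence diagram} is a countable multiset in $\HH$ together with infinitely many copies of $\Delta$. The points of a diagram $X$ are its elements in $\HH$, and $|X|$ is their number. Repeated points are treated as distinct.

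Fix $p,q\in(1,\infty)$. Up to the factor $2^{1/q}$, which affects none of our statements, the $\ell^q$ norm on birth and death times is
\[\|(s,t)\|=\left(\tfrac12|t-s|^q+\tfrac12|t+s|^q\right)^{1/q}.\]
The distance from $(u,h)$ to $\Delta$ is then $h$. On the space $\D_p$ of diagrams with $\sum h^p<\infty$ we use the metric
\[d_p(X,Y)=\Big(\inf_{\text{bijections }\phi:X\to Y}\ \sum_{x\in X}\|x-\phi(x)\|^p\Big)^{1/p}.\]
The choice $q=p$ is that of \cite{Turner}, and $q=2$ is that of \cite{STDT}.

Let $Q$ be a probability distribution on diagrams with at most $K$ points. Its \emph{intensity} is the measure $\Gamma(U)=\E_Q|X\cap U|$ on $\HH$, and we assume $\int h^p\,d\Gamma<\infty$. A \emph{$p$-mean} of $Q$ is a minimizer over $\D_p$ of
\[F(Y)=\E_Q\, d_p(X,Y)^p.\]
When $p=q=2$ we call it a \emph{mean}.

We write $c$ and $C$ for positive constants that may change from line to line, and $f\asymp g$ for $cg\le f\le Cg$. In this section they depend only on $p$, $q$ and $K$.

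\subsection{The parabola of a point}

We write $x=(u,h)$ for a point of a diagram $X$ in the population and $y=(a,b)$ for a point of a candidate $p$-mean $Y$. Matching $x$ to $y$, instead of sending both to the diagonal, saves
\[g(x,y)=h^p+b^p-\|x-y\|^p.\]
We call this the \emph{gain} of the pair. For finite $X$ we have
\begin{equation}\label{eq:gain}
d_p(X,Y)^p=\sum_{x\in X}h^p+\sum_{y\in Y}b^p-\max\sum_{\text{matched pairs}}g(x,y),
\end{equation}
where the maximum is over partial matchings between the points of $X$ and of $Y$. It is attained because $X$ is finite, $g(x,y)\le h^p+b^p-|h-b|^p$, and $Y$ has finitely many points above any given height. Every pair in an optimal matching has nonnegative gain.

\begin{lemma}\label{lem:gain}
There is a constant $M\geq1$, depending only on $p$ and $q$, such that
\begin{enumerate}
\item[(i)] $g(x,y)\le (p+1)\min(h,b)\max(h,b)^{p-1}$;
\item[(ii)] if $g(x,y)\ge0$ then $(u-a)^2\le Mhb$;
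\item[(iii)] if $b\le h/2$ and $(u-a)^2\le hb/M$ then $g(x,y)\ge\frac12h^{p-1}b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry and homogeneity we may take $h=1\ge b$. With $s=u-a$ and $t=1-b$,
\[g(x,y)=\big(1+b^p-t^p\big)-\big(\|(s,t)\|^p-t^p\big).\]
The first bracket lies between $b$ and $(p+1)b$. Since $\|(s,t)\|\ge\max(|s|,|t|)$, the second is nonnegative, which proves (i). The same inequality shows that $g\ge 0$ forces $|s|\le2$, which proves (ii) for $b\ge1/2$.

On the rectangle $|s|\le2$, $1/2\le t\le1$, consider the ratio $(\|(s,t)\|^p-t^p)/s^2$. It is positive for $s\neq0$ by strict convexity. By Taylor's theorem it extends continuously to $s=0$, with value $\frac12p(q-1)t^{p-2}>0$. So on this rectangle
\[b-Cs^2\le g(x,y)\le(p+1)b-cs^2,\]
which gives (iii) and the rest of (ii).
\end{proof}

We define the \emph{parabola} of the point $(a,b)$ to be the region
\[\Pi(a,b)=\{(u,h)\in\HH:(u-a)^2\le Mhb\}.\]
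Its shape suggests where the threshold will be. A point of small height $b$ costs $b^p$ in \eqref{eq:gain}. It gains about $b$ from each point it is matched to, and these come from a region whose width is about $\sqrt b$. So its cost $b^p$ competes with a gain of about $b^{3/2}$.

\subsection{Deleting and inserting a point}

Fix $Y\in\D_p$. Number the points of each $X$ lexicographically, list the countably many partial matchings between $\{1,\dots,K\}$ and the points of $Y$, and for each $X$ use the first optimal one. Let $\Gamma_y$ be the intensity of the points matched to $y$, and $\Gamma_\Delta$ that of the unmatched points. Then $\Gamma=\Gamma_\Delta+\sum_y\Gamma_y$. Each $\Gamma_y$ has mass at most $1$ and is supported in the parabola of $y$. For $\delta>0$ put
\[\Gamma^\delta=\Gamma_\Delta+\sum_{y\in Y:\ b\le\delta}\Gamma_y.\]

\begin{lemma}\label{lem:delete}
If $y=(a,b)\in Y$ and $F(Y\setminus\{y\})\ge F(Y)$, then $b^{p-1}\le C\int h^{p-1}\,d\Gamma_y$.
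\end{lemma}

\begin{proof}
Delete $y$ and keep all the other pairs. By \eqref{eq:gain} the hypothesis gives $b^p\le\int g(x,y)\,d\Gamma_y(x)$. Lemma \ref{lem:gain}(i) shows that $g(x,y)\le\frac12b^p$ when $h\le b/(2p+2)$, and that $g(x,y)\le Ch^{p-1}b$ otherwise. As $\Gamma_y$ has mass at most $1$, we obtain $\frac12b^p\le Cb\int h^{p-1}\,d\Gamma_y$.
\end{proof}

\begin{corollary}\label{cor:exist}
The distribution $Q$ has a $p$-mean, and every $p$-mean $Y$ satisfies $\sum_{y\in Y}b^{p-1}\le C\int h^{p-1}\,d\Gamma$.
\end{corollary}

\begin{proof}
The inequality follows by summing Lemma \ref{lem:delete}. For existence, $F$ is continuous and finite diagrams are dense, so there is a minimizing sequence of finite diagrams. Delete points from each for as long as this lowers $F$. Lemma \ref{lem:delete} then applies to every remaining point. Hence the $j$th largest height is $O(j^{-1/(p-1)})$ uniformly along the sequence, and the $p$th powers of these bounds are summable. Moreover $\int_{\Pi(a,b)}h^{p-1}\,d\Gamma\to0$ as $|a|\to\infty$ with $b$ bounded, so the points above any given height stay in a compact set. A diagonal argument gives a subsequence converging in $d_p$.
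\end{proof}

\begin{lemma}\label{lem:insert}
If $Y$ is a $p$-mean of $Q$, then for all $a\in\R$ and $\delta>0$,
\[\int_{\Pi(a,\delta)}h^{p-1}\,d\Gamma^\delta\le C\delta^{p-1}.\]
\end{lemma}

\begin{proof}
Let $\lambda=\max(M^2,4p+4)$. The part of the integral with $h<2\lambda\delta$ is at most $K(2\lambda\delta)^{p-1}$. Denote the rest by $S$, and add the point $y^*=(a,\lambda\delta)$ to $Y$.

Call $x\in X$ eligible if $x\in\Pi(a,\delta)$, $h\ge2\lambda\delta$, and $x$ is unmatched or matched to a point of height at most $\delta$. By Lemma \ref{lem:gain}(i) the present gain from an eligible point is at most $\frac14\lambda\delta h^{p-1}$. By Lemma \ref{lem:gain}(iii), $g(x,y^*)\ge\frac12\lambda\delta h^{p-1}$. In each diagram with an eligible point, rematch the highest one to $y^*$. A diagram has at most $K$ eligible points, so the expected gain increases by at least $\lambda\delta S/(4K)$. Since $Y$ is a minimizer, this is at most the cost $(\lambda\delta)^p$ of the new point.
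\end{proof}

We record two consequences for a $p$-mean $Y$. Taking $(a,\delta)$ to be a point of $Y$, and using Lemma \ref{lem:delete}, we get
\begin{equation}\label{eq:weight}
\int h^{p-1}\,d\Gamma_y\asymp b^{p-1}\qquad\text{for every }y=(a,b)\in Y.
\end{equation}
Next, $(u,h)\in\Pi(a,\delta)$ whenever $|a-u|\le\sqrt{h\delta}$, and $1+a^2\le3(1+u^2)$ whenever $|a-u|\le1$. Integrating Lemma \ref{lem:insert} against $da/(1+a^2)$ therefore gives
\begin{equation}\label{eq:integrated}
\int h^{p-1}\,\frac{\min(1,\sqrt{h\delta})}{1+u^2}\,d\Gamma^\delta\le C\delta^{p-1}.
\end{equation}

\section{The $p$-mean of a random persistence diagram}

\subsection{Distributions with noise near the diagonal}

Our hypotheses say that short lifetimes occur at a definite rate. They allow any dependence between the points of a diagram.

\begin{defn}\label{def:regular}
Let $\alpha>-1$. A distribution $P$ on diagrams with at most $K$ points is \emph{$\alpha$-regular} if its intensity $\Lambda$ has a density $\rho$ such that
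\begin{itemize}
\item $\rho(u,h)\le Ch^\alpha e^{-c(|u|+h)}$ on $\HH$, and
\item $\rho(u,h)\ge ch^\alpha$ on $I\times(0,h_0)$, for some bounded interval $I$ of positive length and some $h_0\in(0,1]$.
\end{itemize}
It is \emph{strongly $\alpha$-regular} if the lower bound already holds for the part of the intensity contributed by diagrams with exactly one point.
\end{defn}

From now on $P$ is $\alpha$-regular and constants may also depend on $P$. The diagrams $X_1,X_2,\dots$ are drawn independently from $P$. We write $P_N$ for the empirical distribution of the first $N$, and $\Lambda_N$ for its intensity. We will treat $Q=P$ and $Q=P_N$ together, using only two properties of the intensity $\Gamma$.

The first says that there are not too many low points. To allow for unbounded supports, for $0<\eta\le1$ we set
\[E(\eta)=\{(u,h): h\le\eta(1+u^2)^2\ \text{ or }\ h\ge1/\eta\},\]
so that $E(1)=\HH$. The property is
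\[\int_{E(\eta)}\big(1+(h/\eta)^{p-1}\big)\,d\Gamma\le C_0\eta^{1+\alpha}.\tag{$\mathrm U_\eta$}\]
The second says that the low points are spread out. For $\eta\le h_0/2$, cut $I\times[\eta,2\eta)$ by vertical lines into $n$ congruent \emph{boxes}. We call this the \emph{row} $(n,\eta)$. The property is
\[\Gamma(U)\ge c_0\eta^{1+\alpha}\quad\text{for every union $U$ of at least $n/2$ boxes of the row.}\tag{$\mathrm L_{n,\eta}$}\]
We note for later use that
\begin{equation}\label{eq:boxes}
\Pi(a,b)\text{ meets at most }2+Cn\sqrt{\eta b}\text{ boxes of the row }(n,\eta).
\end{equation}

\begin{lemma}\label{lem:prob}
The constants $C_0$ and $c_0$ can be chosen so that $\Lambda$ has both properties for all admissible $n$ and $\eta$, and so that for $\Lambda_N$
\begin{itemize}
\item $(\mathrm U_\eta)$ fails with probability at most $C_r(N\eta^{1+\alpha})^{-r}$, for every integer $r\geq 1$;
\item $(\mathrm L_{n,\eta})$ fails with probability at most $2^n\exp(-cN\eta^{1+\alpha})$.
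\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_i$ be the sum of $1+(h/\eta)^{p-1}$ over the points of $X_i$ in $E(\eta)$. The upper bound on $\rho$ gives $\int_{E(\eta)}(h/\eta)^s\,d\Lambda\le C_s\eta^{1+\alpha}$ for each $s\ge0$. As $|X_i|\le K$, it follows that $\E\xi_i^r\le C_r\eta^{1+\alpha}$ for all $r\ge1$. The case $r=1$ is $(\mathrm U_\eta)$ for $\Lambda$. For $\Lambda_N$ we may assume $N\eta^{1+\alpha}\ge1$. By Rosenthal's inequality \cite{Rosenthal},
\[\E\Big|\sum_{i\le N}(\xi_i-\E\xi_i)\Big|^{2r}\le C_r\big((N\E\xi_1^2)^r+N\E\xi_1^{2r}\big)\le C_r(N\eta^{1+\alpha})^r.\]
Markov's inequality now bounds the probability that the centered sum exceeds $N\eta^{1+\alpha}$.

By the lower bound on $\rho$ we can choose $c_0$ so that each union $U$ of at least $n/2$ boxes has $\Lambda(U)\ge2c_0\eta^{1+\alpha}$. The count $N\Lambda_N(U)$ is a sum of independent variables in $[0,K]$. By Chernoff's bound it is less than half its expectation with probability at most $\exp(-N\Lambda(U)/(8K))$. There are at most $2^n$ choices of $U$.
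\end{proof}

\subsection{Counting the points of a given height}

In this subsection $p>3/2$. To guess the right scales, imagine $n$ points of height $\delta$ which share the part of the population at height $\eta$. Their parabolas should have width $1/n$ at that height, and each should satisfy \eqref{eq:weight}. This leads us to define, for real $n\ge1$,
\[\delta_n=n^{-1/\kappa},\qquad \eta_n=n^{-(2p-3)/(2p-1+\alpha)}.\]
Both are negative powers of $n$, and $\delta_n\le\eta_n\le1$. From \eqref{eq:exponents} one checks that $\theta<1$ and
\begin{equation}\label{eq:scales}
\sqrt{\eta_n\delta_n}=\frac1n,\qquad \eta_n^{p+\alpha}=n\delta_n^{p-1},\qquad \eta_n^{1+\alpha}=n^{1-1/\theta}.
\end{equation}

Let $Y$ be a $p$-mean of $Q$, with heights $b_1\ge b_2\ge\cdots$, and let $Z(\delta)$ be the number of heights greater than $\delta$. We bound $Z$ from above first. That bound shows that the higher points of $Y$ cannot reach most of a low row, and the lower bound will follow from this.

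\begin{proposition}\label{prop:upper}
Let $1\le n_*\le\infty$ and suppose $(\mathrm U_{\eta_n})$ holds for all positive integers $n\le n_*$. Then for real $1\le m\le n_*$,
\begin{equation}\label{eq:upper}
Z(\delta_m)\le Cm\qquad\text{and}\qquad\sum_{b_j>\delta_m}\sqrt{b_j}\le C\eta_m^{-1/2}.
\end{equation}
Furthermore $b_j\le Cj^{-1/\kappa}$ for $j\le n_*$.
\end{proposition}

\begin{proof}
Outside $E(\eta_n)$ we have $h\delta_n\le1$ and $\sqrt{h\delta_n}/(1+u^2)\ge\sqrt{\eta_n\delta_n}=1/n$. So \eqref{eq:integrated} gives
\begin{equation}\label{eq:tall}
\int_{\HH\setminus E(\eta_n)}h^{p-1}\,d\Gamma^{\delta_n}\le Cn\delta_n^{p-1}.
\end{equation}
For integers $n\le n_*$, the integral over $E(\eta_n)$ is at most $C_0\eta_n^{p+\alpha}=C_0n\delta_n^{p-1}$. By \eqref{eq:weight} it follows that
\[\sum_{b_j\le\delta_n}b_j^{p-1}\le Cn\delta_n^{p-1}.\]
Hence at most $Cn$ heights lie in $(\delta_{2n},\delta_n]$, and their square roots sum to at most $Cn\sqrt{\delta_n}=C\eta_n^{-1/2}$.

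Corollary \ref{cor:exist} and $(\mathrm U_1)$ give $\sum b_j^{p-1}\le C$. So the heights greater than $\delta_1=1$ are bounded in number and in size. Summing the geometric series over the powers of two $n<m$ proves \eqref{eq:upper}.

Finally, write the first bound as $Z(\delta_m)\le C_1m$ with $C_1\ge1$. If $2C_1\le j\le n_*$, then $m=j/(2C_1)$ has $Z(\delta_m)<j$, so $b_j\le\delta_m$. For smaller $j$ we use $b_j\le C$.
\end{proof}

\begin{corollary}\label{cor:exposed}
Under the same hypothesis there is a constant $A\ge1$ with the following property. For each integer $n$ with $A\le n\le n_*$, at least half of the boxes of the row $(n,\eta_n)$ meet no parabola of a point of $Y$ with height greater than $\delta_{n/A}$.
\end{corollary}

\begin{proof}
By \eqref{eq:boxes} and \eqref{eq:upper} these parabolas meet at most $Cn/A+Cn\sqrt{\eta_n/\eta_{n/A}}$ boxes. The ratio $\eta_n/\eta_{n/A}$ equals $\eta_A$, which tends to $0$ as $A\to\infty$. Choose $A$ so that the total is at most $n/2$ and $\eta_A\le h_0/2$.
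\end{proof}

We call the boxes that meet no such parabola \emph{exposed}.

\begin{proposition}\label{prop:lower}
Suppose in addition that $n_*\geq A+1$ and that $(\mathrm L_{n,\eta_n})$ holds for all integers $A\le n\le n_*$. Then $b_j\ge cj^{-1/\kappa}$ for all $j\le cn_*$.
\end{proposition}

\begin{proof}
Fix such an $n$ and let $U$ be the union of the exposed boxes. By $(\mathrm L_{n,\eta_n})$ and \eqref{eq:scales},
\[\int_Uh^{p-1}\,d\Gamma\ge c_0\eta_n^{p+\alpha}=c_0n\delta_n^{p-1}.\]
On $U$ the coordinate $u$ is bounded and $h\ge\eta_n$. So for $0<\eps<1$, inequality \eqref{eq:integrated} gives
\[\int_Uh^{p-1}\,d\Gamma^{\eps\delta_n}\le C\frac{(\eps\delta_n)^{p-1}}{\sqrt{\eps\eta_n\delta_n}}=C\eps^{p-3/2}\,n\delta_n^{p-1}.\]
Since $p>3/2$ we can fix $\eps$ with $C\eps^{p-3/2}\le c_0/2$. The remainder of the first integral is then at least $\frac12c_0n\delta_n^{p-1}$. It comes from measures $\Gamma_y$ with $\eps\delta_n<b\le\delta_{n/A}$, and by \eqref{eq:weight} each of these contributes at most $C\delta_n^{p-1}$. Thus $Z(\eps\delta_n)\ge c'n$ for a constant $c'>0$. Given $j$, apply this with $n=\lceil\max(A,j/c')\rceil$.
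\end{proof}

\subsection{The threshold at $p=3/2$}

\begin{theorem}\label{thm:population}
Let $P$ be $\alpha$-regular and let $Y$ be any $p$-mean of $P$.
\begin{enumerate}
\item[(i)] If $1<p<3/2$, then $Y$ has finitely many points.
\item[(ii)] If $p>3/2$, then $Y$ has infinitely many points, and $b_j\asymp j^{-1/\kappa}$ for all $j\ge1$.
\item[(iii)] If $p=3/2$, then for each $\alpha$ there is a choice of $P$ for which $Y$ is empty, and a choice for which it is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound on $\rho$ gives $\int_{\Pi(a,b)}h^{p-1}\,d\Lambda\le C\sqrt b$. By Lemma \ref{lem:delete}, every point of $Y$ therefore has
\begin{equation}\label{eq:sub}
b^{p-1}\le C\sqrt b.
\end{equation}
For $p<3/2$ this means $b\ge c$, and (i) follows from Corollary \ref{cor:exist}. Part (ii) follows from Lemma \ref{lem:prob} and Propositions \ref{prop:upper} and \ref{prop:lower} with $n_*=\infty$.

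Now let $p=3/2$. Start with any $\alpha$-regular distribution and replace the diagram by the empty one with probability $1-\eps$. This multiplies the constant in \eqref{eq:sub} by $\eps$, so $Y$ is empty when $\eps$ is small.

For the second example take $\beta>1>\eps>0$ and $J_i=[2^{-i},2^{-i}(1+\eps/\beta)]$ for $i\ge1$. Let $\rho=\beta$ on the rectangles $J_i\times[1,2]$, let $\rho=\eps h^\alpha$ on $[0,1]\times(0,1)$, and let $\rho=0$ elsewhere. For small $\eps$ this is the density of an $\alpha$-regular distribution with $K=1$. It satisfies $\Lambda(|u|\le t)\le C\eps t$ for all $t>0$. The constants in this paragraph do not depend on $\beta$ or $\eps$. Suppose some rectangle met no parabola of $Y$. Applying Lemma \ref{lem:insert} at the center of $J_i$, with $\delta$ small, would give $2\beta\sqrt\delta\le C\sqrt\delta$, which we rule out by taking $\beta$ large. So if $Y$ were finite, the parabola of one of its points $(a,b)$ would meet infinitely many rectangles. Then $|a|\le\sqrt{2Mb}$, and the part of this parabola with $h\le 2$ lies in $\{|u|\le2\sqrt{2Mb}\}$. Lemma \ref{lem:delete} gives $\sqrt b\le C\eps\sqrt b$, which is false for small $\eps$.
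\end{proof}

The same threshold decides whether the $p$-mean treats short lifetimes as noise, by sending them to the diagonal. In this form the answer at $p=3/2$ does not depend on $P$.

\begin{proposition}\label{prop:noise}
Let $Y$ be a $p$-mean of an $\alpha$-regular distribution. If $p>3/2$, then almost surely every point of the random diagram is matched to a point of $Y$. If $1<p\le3/2$, then matched points make up a fraction $O(\sqrt\eta)$ of the intensity below height $\eta$.
\end{proposition}

\begin{proof}
For $p>3/2$, divide \eqref{eq:integrated} by $\sqrt\delta$ and let $\delta\to0$. Since $\Lambda_\Delta\le\Lambda^\delta$, this gives $\Lambda_\Delta=0$. For $p\le3/2$, Corollary \ref{cor:exist} implies $\sum\sqrt{b_j}<\infty$. The parts of the parabolas below height $\eta$ then have total intensity at most $C\eta^{3/2+\alpha}$, while $\Lambda(h\le\eta)\ge c\eta^{1+\alpha}$ for $\eta\le h_0$.
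\end{proof}

\section{Comparing the median and the means of a sample}

\subsection{Number of points in the $p$-mean of $N$ diagrams}

Recall that for odd $N$ a median of $X_1,\dots,X_N$ has fewer than $2K$ points \cite{Turner}. For $p>1$, a $p$-mean of $P_N$ leaves no point $(u,h)$ of the sample unmatched. Otherwise Lemma \ref{lem:insert} with $a=u$ would give $h^{p-1}/N\le C\delta^{p-1}$ for every $\delta>0$. The number of points in the $p$-mean is therefore decided by how many points of the sample can share a partner.

\begin{theorem}\label{thm:sample}
Let $P$ be $\alpha$-regular. Almost surely, for all large $N$, every $p$-mean $Y_N$ of $P_N$ has the following properties. The constants are not random.
\begin{enumerate}
\item[(i)] If $p>3/2$, then $|Y_N|\asymp N^\theta$, and $b_j\asymp j^{-1/\kappa}$ for $j\le cN^\theta$.
\item[(ii)] If $1<p\le3/2$, then $|Y_N|\asymp N$.
\item[(iii)] If $1<p<3/2$, then all but at most $C$ points of $Y_N$ have height at most $C\big((\log N)^p/N\big)^{1/(p-1)}$.
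\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $n\le N^\theta$ we have $N\eta_n^{1+\alpha}\ge N^\theta$ by \eqref{eq:scales}. Lemma \ref{lem:prob} and the Borel--Cantelli lemma show that eventually $(\mathrm U_{\eta_n})$ holds for all integers $n\le N^\theta$, and $(\mathrm L_{n,\eta_n})$ holds for all integers $A\le n\le cN^\theta$. Propositions \ref{prop:upper} and \ref{prop:lower} give the estimate for $b_j$. In particular $|Y_N|\ge cN^\theta$.

For the upper bound let $n=\lfloor N^\theta\rfloor$. We know that $Z(\delta_n)\le Cn$. Every other point of $Y_N$ is matched to at least one point of the sample, by Lemma \ref{lem:delete}. So there are at most $N\Gamma^{\delta_n}(\HH)$ of them, where $\Gamma=\Lambda_N$. Since $h\ge\eta_n$ outside $E(\eta_n)$, property $(\mathrm U_{\eta_n})$ together with \eqref{eq:tall} and \eqref{eq:scales} gives
\[N\Gamma^{\delta_n}(\HH)\le N\big(C_0\eta_n^{1+\alpha}+C\eta_n^{1-p}n\delta_n^{p-1}\big)\le CN\eta_n^{1+\alpha}\le CN^\theta.\]

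(ii) Lemma \ref{lem:delete} gives $|Y_N|\le NK$. Eventually $(\mathrm U_1)$ holds, so $\sum b_j^{p-1}\le C$. As $p-1\le1/2$, this implies $\sum\sqrt{b_j}\le C$. By \eqref{eq:boxes} we can fix $\eta$ so small that the parabolas of $Y_N$ meet at most $2|Y_N|+n/4$ boxes of any row $(n,\eta)$. Take $n=\lfloor cN\rfloor$, with $c$ so small that $(\mathrm L_{n,\eta})$ eventually holds. If $|Y_N|\le n/8$, then at least half of the boxes meet no parabola, and one of these contains a point of the sample. That point is unmatched, which is impossible.

(iii) By the upper bound on $\rho$, eventually all points of $X_1,\dots,X_N$ have $|u|+h\le R$, where $R=C\log N$. Let $(a,b)\in Y_N$. Then $b\le C$ and the parabola of $(a,b)$ contains a point of the sample. This parabola is therefore contained in a set
\[V=\{(u,h):|u-a'|\le t(1+\sqrt h)\},\qquad a',t\in N^{-1}\mathbb Z,\quad |a'|\le N,\quad 0<t\le\sqrt{Mb}+1/N.\]
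These sets belong to a fixed family of size $O(N^3)$, and $\int_Vh^{p-1}\,d\Lambda\le Ct$ for each. One diagram contributes at most $KR^{p-1}$ to the sum of $h^{p-1}$ over $V\cap\{h\le R\}$. Chernoff's bound and a union bound show that, with probability $1-O(N^{-2})$, every set in the family satisfies
\[\int_{V\cap\{h\le R\}}h^{p-1}\,d\Lambda_N\le Ct+C\frac{R^{p-1}\log N}{N}.\]
Lemma \ref{lem:delete} now gives $b^{p-1}\le C\sqrt b+C(\log N)^p/N$. So either $b\ge c$ or $b^{p-1}\le C(\log N)^p/N$. Since $\sum b_j^{p-1}\le C$, the first case occurs at most $C$ times.
\end{proof}

\subsection{Fluctuations of the mean}\label{sec:rate}

Each point near the diagonal is short lived, but together they have a measurable effect. For the ordinary mean we will find about $N^{\theta/2}$ points, each matched to about $\sqrt N$ points of the sample, whose positions are as uncertain as their own heights.

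\begin{theorem}\label{thm:rate}
Let $p=q=2$ and let $P$ be strongly $\alpha$-regular. There is a constant $C$ such that for every $\eps>0$,
\[\limsup_{N\to\infty}\ \sup_{W\in\D_2}\ \Prob\Big(d_2(Y_N,W)<\eps N^{-(1+\theta)/4}\text{ for some mean $Y_N$ of }P_N\Big)\le C\eps.\]
In particular $\sqrt N\,d_2(Y_N,Y)\to\infty$ in probability, for every mean $Y$ of $P$ and every choice of the means $Y_N$.
\end{theorem}

\begin{proof}
Put $n=\lfloor N^{\theta/2}\rfloor$, $\eta=\eta_n$, $\delta=\delta_n$ and $k=N\eta^{1+\alpha}/n$. By \eqref{eq:scales},
\begin{equation}\label{eq:k}
k=\frac{N\delta}{\eta}\asymp\sqrt N,\qquad \delta\asymp\frac1{n\sqrt k},\qquad \sqrt n\,\delta\asymp N^{-(1+\theta)/4}.
\end{equation}
Strong regularity lets us generate each $X_i$ as follows, for some constant $c_1>0$. With probability $c_1\eta^{1+\alpha}$ it consists of one point, uniformly distributed on $I\times[\eta,2\eta)$. We call such a point \emph{free}. Otherwise $X_i$ is drawn from the remaining part of $P$.

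Divide each box of the row $(n,\eta)$ into an $\ell\times\ell$ array of congruent \emph{tiles}, where the constant $\ell$ is chosen below. Let $\Omega$ be the event that
\begin{itemize}
\item $(\mathrm U_{\eta_m})$ holds for all integers $m\le N^\theta$;
\item every tile contains between $c_1k/(2\ell^2)$ and $2c_1k/\ell^2$ free points;
\item every set $[i/n,(i+1)/n)\times(0,\eta)$, with $i\in\mathbb Z$ and $i/n$ within distance $1$ of $I$, contains at most $Ck$ points of the sample.
\end{itemize}
Lemma \ref{lem:prob} and Chernoff's bound show that $\Prob(\Omega)\to1$.

\medskip\noindent\emph{Step 1: many points of the mean take a whole tile.}
We claim that there are constants $c_2,c_3,C_2$ such that, on $\Omega$ and for large $N$, every mean $Y_N$ has at least $c_3n$ \emph{anchored} points. By this we mean points $(a,b)$ with $b>c_2\delta$ that are matched to at most $C_2k$ points of the sample, among them all the free points of some tile within horizontal distance $C_2/n$ of $a$.

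Consider an exposed box. All the points of the sample in it are matched, to points of height at most $\delta_{n/A}$. For $c_2<1$ the box is covered by $C/\sqrt{c_2}$ regions $\Pi(a,c_2\delta)$. By Lemma \ref{lem:insert}, the number of its points matched to heights at most $c_2\delta$ is therefore at most $C\sqrt{c_2}\,N\delta/\eta=C\sqrt{c_2}\,k$. Fix $c_2$ so that this is at most $c_1k/4$. Then at least $c_1k/4$ free points of the box are matched to \emph{medium} points, meaning those with $c_2\delta<b\le\delta_{n/A}$.

By \eqref{eq:upper} there are at most $Cn$ medium points, and by \eqref{eq:boxes} the parabola of each meets at most $C$ boxes. So there is a constant $T$, independent of $\ell$, such that at least $n/4$ exposed boxes meet at most $T$ of these parabolas. In each such box, some medium point $y$ is matched to at least $c_1k/(4T)$ free points. These occupy at least $\ell^2/(8T)$ tiles.

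A free point $x$ is alone in its diagram, so it is matched to a maximizer of $g(x,\cdot)$ on $Y_N$. Here $g(x,y)=2hb-(u-a)^2$, so $g(x,y)-g(x,y')$ is affine in $x$. The set $V$ of all $x$ for which $y$ is a maximizer is thus convex, and its boundary meets at most $C\ell$ tiles of the box. Fix $\ell$ with $\ell^2/(8T)>C\ell$. Then some tile lies in the interior of $V$. There the only maximizers are the copies of $y$, and our rule for choosing matchings always selects the same copy. So all the free points of this tile are matched to $y$.

By \eqref{eq:weight}, $y$ is matched to at most $CN\delta/\eta=Ck$ points of height at least $\eta$. Its partners of height less than $2\eta$ lie within horizontal distance $C/n$ of $y$. This locates the tile, and on $\Omega$ it shows that at most $Ck$ partners have height less than $\eta$. Hence $y$ is anchored. Each $y$ arises from at most $C$ boxes, which proves the claim.

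\medskip\noindent\emph{Step 2: an anchored point is unlikely to be at a given place.}
Fix a tile $\tau$ and an interval $J$, and let $B$ be the set of free points in $\tau$. Let $\mathcal A(\tau,J)$ be the event that $|B|\ge c_1k/(2\ell^2)$ and that some mean has a point $(a,b)$, with $a\in J$, which is matched to all of $B$ and to at most $C_2k$ points in total. We claim that
\begin{equation}\label{eq:anti}
\Prob(\mathcal A(\tau,J))\le C|J|/\delta.
\end{equation}
Condition on which diagrams give the points of $B$, and on everything else except the horizontal coordinates $u_i$ of these points. We may assume $|B|\ge c_1k/(2\ell^2)$. The $u_i$ are independent and uniform on an interval of length $|I|/(n\ell)$. A sum of $m$ independent uniform variables on $[0,1]$ has density at most $C/\sqrt m$. So the average $t$ of the $u_i$ has density at most $Cn\sqrt{|B|}$. The event requires $|B|\le C_2k$, and in that case this is at most $C/\delta$.

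Call a \emph{plan} a diagram with a marked point $(a,b)$, together with matchings of $X_1,\dots,X_N$ to it which send all of $B$ to the marked point. The total cost of the matchings in a plan $\pi$ is
\[\sum_{B}u_i^2\;-\;2|B|\,t\,a(\pi)\;+\;\Psi(\pi),\]
where $\Psi$ does not depend on the $u_i$. Suppose the event occurs for two choices of the $u_i$, with averages $t$ and $t'$. Let $\pi$ and $\pi'$ be the corresponding plans, with marked points at positions $a,a'\in J$. Each has the least cost among all plans for its own sample.

Let $m\le C_2k$ be the number of partners of the marked point of $\pi$. For the first sample, moving this point horizontally by $s$ changes the cost by a quadratic in $s$ with leading coefficient $m$ and minimum at $0$. The change is thus $ms^2$. Comparing $\pi'$ with the moved plan for the second sample gives
\[\Psi(\pi')-2|B|t'a'\le\Psi(\pi)-2|B|ta+ms^2-2|B|(t'-t)(a+s).\]
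Comparing $\pi$ with $\pi'$ for the first sample gives $\Psi(\pi)-2|B|ta\le\Psi(\pi')-2|B|ta'$. Adding the two, we obtain
\[2|B|(t'-t)s-ms^2\le2|B|(t'-t)(a'-a).\]
The choice $s=|B|(t'-t)/m$ yields $|t'-t|\le2m|J|/|B|\le C|J|$. So the event confines $t$ to an interval of length $C|J|$ determined by the conditioning. This proves \eqref{eq:anti}.

\medskip\noindent\emph{Step 3: summing over the points of $W$.}
By \eqref{eq:k} it is enough to bound, for small $\eps$, the probability that $\Omega$ holds and some mean has $d_2(Y_N,W)<\eps\sqrt n\,\delta$. Suppose this happens, and take a bijection of cost less than $\eps^2n\delta^2$.

Let $W^*$ consist of the points of $W$ with height at least $c_2\delta/2$. Each is either matched to a point of height greater than $c_2\delta/4$ or moved by at least $c_2\delta/4$. By \eqref{eq:upper} this forces $|W^*|\le Cn$. As $W$ is not random, we may assume that it satisfies this bound.

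At least $c_3n/2$ anchored points are moved by at most $r=\eps\delta\sqrt{2/c_3}$. For small $\eps$ we have $r\le c_2\delta/2\le 1/n$, so they are matched to distinct points of $W^*$. For each such partner $(a',b')$, the event $\mathcal A(\tau,[a'-r,a'+r])$ occurs for one of the boundedly many tiles $\tau$ within horizontal distance $(C_2+1)/n$ of $a'$. By \eqref{eq:anti}, the expected number of points of $W^*$ with this property is at most $Cnr/\delta\le C\eps n$. By Markov's inequality, that number reaches $c_3n/2$ with probability at most $C\eps$.

The last statement of the theorem follows because $(1+\theta)/4<1/2$.
\end{proof}

\section{Discussion and further directions}

The small points of a mean should be interpreted with care. Their lifetimes follow a power law whose exponent depends only on $p$ and $\alpha$, and they appear even when no diagram in the population has more than one point. For the one-dimensional Rips diagrams of noisy point clouds, the exponent is the same whatever shape is sampled. A user who wants short lifetimes to be ignored need not go all the way to the median. For any $1<p<3/2$, Theorem \ref{thm:sample}(iii) says that discarding the points below an explicit, vanishing height leaves a diagram of bounded size.

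We have determined orders of growth but not constants. We do not know whether $|Y_N|/N^\theta$ converges. The parabolas at one scale constrain those at the next, so oscillation in $\log N$ seems possible. Theorem \ref{thm:rate} is only a lower bound, and a matching upper bound would need some quantitative form of uniqueness for the mean of $P$.

Our arguments use the curvature of the $\ell^q$ unit circle through Lemma \ref{lem:gain}, and do not cover $q=1$ or $q=\infty$. In those cases the parabolas are replaced by polygonal regions, and we expect different thresholds. It would also be useful to know how many points survive in the local minima returned by the algorithms of \cite{TMMH,STDT}.

\begin{thebibliography}{99}

\bibitem{ABM} E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84 (2016).

\bibitem{BE} U. Bauer and H. Edelsbrunner. The Morse theory of \v{C}ech and Delaunay complexes. \emph{Trans. Amer. Math. Soc.} 369 (2017).

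\bibitem{CM} Y. Cao and A. Monod. A geometric condition for uniqueness of Fr\'echet means of persistence diagrams. arXiv:2207.03943.

\bibitem{CD} F. Chazal and V. Divol. The density of expected persistence diagrams and its kernel based estimation. \emph{Symposium on Computational Geometry}, 2018.

\bibitem{Che} M. Che, F. Galaz-Garc\'ia, L. Guijarro and I. A. Membrillo Solis. Metric geometry of spaces of persistence diagrams. arXiv:2109.14697.

\bibitem{DL} V. Divol and T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. arXiv:1901.03048.

\bibitem{EH} B. Eltzner and S. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.} 47 (2019).

\bibitem{GLP} S. Graf, H. Luschgy and G. Pag\`es. The local quantization behavior of absolutely continuous probabilities. \emph{Ann. Probab.} 40 (2012).

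\bibitem{LPRS} T. Le Gouic, Q. Paris, P. Rigollet and A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25 (2023).

\bibitem{MMH} Y. Mileyko, S. Mukherjee and J. Harer. Probability measures on the space of persistence diagrams. \emph{Inverse Problems} 27 (2011).

\bibitem{Rosenthal} H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} 8 (1970).

\bibitem{STDT} K. Sisouk, E. Tanguy, J. Delon and J. Tierny. Robust barycenters of persistence diagrams. arXiv:2509.14904.

\bibitem{Turner} K. Turner. Medians of populations of persistence diagrams. arXiv:1307.8300.

\bibitem{TMMH} K. Turner, Y. Mileyko, S. Mukherjee and J. Harer. Fr\'echet means for distributions of persistence diagrams. \emph{Discrete Comput. Geom.} 52 (2014).

\bibitem{Wegner} F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44 (1981).

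\end{thebibliography}

\appendix

\section{Rips filtration}

Let $z_1,\dots,z_v$ be independent points in $\R^d$, where $d\ge2$ and $v\ge4$. Suppose their common density $f$ satisfies $f(z)\le Ce^{-c|z|}$ and is bounded below by a positive constant on some ball. The uniform measure on a circle convolved with a Gaussian is an example. In the Rips filtration a simplex enters at the length of its longest edge.

\begin{proposition}
The distribution of the $H_1$ diagram of the Rips filtration of $z_1,\dots,z_v$ is strongly $0$-regular.
\end{proposition}

\begin{proof}
The diagram has at most $\binom v2$ points. Each is born at the length $r$ of one edge and dies at the length $R>r$ of another, and $R=u+h$. Fix the two edges. The difference of two of the $z_i$ has density at most $Ce^{-c|z|/2}$, so $R$ has density at most $CR^{d-1}e^{-cR/2}$. The first edge has an endpoint that is not on the second. Given all the points except this one, $r$ has density at most $Cr^{d-1}$. So on $\{r<R\}$ the joint density is at most $Ce^{-cR/3}$. Summing over pairs of edges gives the upper bound in Definition \ref{def:regular}.

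For the lower bound consider the planar configuration
\[z_1=(0,0),\quad z_2=(3,4),\quad z_3=(5,0),\quad z_4=(2,-3),\quad z_i=(10^i,0)\ \text{ for }i\ge5.\]
The edges $z_1z_2$ and $z_1z_3$ have length $5$. The edges $z_2z_3$, $z_3z_4$ and $z_4z_1$ are shorter, and $z_2z_4$ is longer. Take any nearby configuration in $\R^d$ with $|z_1-z_2|<|z_1-z_3|$. The cycle $z_1z_2z_3z_4$ is born at $|z_1-z_2|$ and is filled at $|z_1-z_3|$. For $i\ge5$, the points before $z_i$ span a full simplex by the time $z_i$ has an edge. The point $z_i$ is then attached as a cone over a face of that simplex, which creates no homology. So the diagram has exactly one point.

Scale and translate the configuration into the ball on which $f$ is bounded below. Polar coordinates for $z_2$ and $z_3$ about $z_1$ show that these configurations give the pair $(|z_1-z_2|,|z_1-z_3|)$ a density bounded below near a point of the diagonal.
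\end{proof}

\section{\v{C}ech filtration}

We keep the same hypotheses with $d=2$, and filter by the radius of the discs centered at the points. For points in general position the homotopy type changes only at critical simplices, each of which attaches one cell of its own dimension \cite{BE}. Critical edges enter at half their length. Critical triangles are acute and enter at their circumradius. So each $H_1$ class is born at half the length of an edge and dies at the circumradius of an acute triangle, and different classes die at different triangles.

\begin{proposition}
The distribution of the $H_1$ diagram of the \v{C}ech filtration of $z_1,\dots,z_v\in\R^2$ is strongly $(-\frac12)$-regular.
\end{proposition}

\begin{proof}
There are at most $\binom v3$ points. Fix an edge of length $2r$ and a triangle, and restrict to the event that the triangle is acute with circumradius $R>r$. Then $R=u+h$ and $R-r=2h$. Write the vertices as $w+R(\cos\phi_i,\sin\phi_i)$. The Jacobian of these coordinates is $R^3$ times a continuous function of the angles, which is positive when they are distinct. For an acute triangle the circumscribed disc is the smallest enclosing disc and $w$ lies in the triangle. Some vertex therefore has norm at least $\max(|w|,R)$. Integrating over $w$, we see that $(R,\phi_1,\phi_2,\phi_3)$ has density at most $CR^3e^{-cR/2}$.

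If the edge has an endpoint outside the triangle, then given the other points $r$ has density at most $Cr\le CR$. If it is a side of the triangle, then $r=R|\sin((\phi_1-\phi_2)/2)|$ after relabelling. This map sends Lebesgue measure on the angles to a constant multiple of the density
\[(R^2-r^2)^{-1/2}\asymp(Rh)^{-1/2}.\]
In both cases the joint density of $(r,R)$ is at most $Ch^{-1/2}e^{-cR/3}$, which gives the upper bound.

For the lower bound let $z_1z_2z_3$ be a right triangle with hypotenuse $z_1z_2$, whose vertices have distinct first coordinates. Put $z_i=(L^i,0)$ for $i\ge4$. For large $L$ every other triple of points has an angle greater than $\pi/2$. Take any nearby configuration in general position in which $z_1z_2z_3$ is acute. Its diagram has exactly one point, born at $r=|z_1-z_2|/2$ and dying at the circumradius $R$. Scale and translate the configuration into the ball on which $f$ is bounded below. The change of variables above, with $\phi_1-\phi_2$ close to $\pi$ on the acute side, gives $(r,R)$ a density at least $ch^{-1/2}$ near a point of the diagonal.
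\end{proof}

\end{document}
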